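\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfu}{\mathbf{u}}

\begin{document}

\begin{frontmatter}

\title{Sharp Limits of Fixed Difference-of-Convex Bounds in Tube MPC with Multiplicative Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Robust predictive control; Invariant sets; Difference-of-convex functions; Fundamental limitations; Martingale inequalities.
\end{keyword}

\begin{abstract}
This paper studies how far configuration-constrained tube model predictive control can be improved by optimizing its difference-of-convex decomposition, when the decomposition is fixed offline and is joint in state, input and parameter. Suppose that a parameter $|\theta|\le1$ enters the update of a state $x_1$ through a term $\alpha\theta x_1$, with $0<\alpha<1$. We bound the ratio between the widths of the feasible set and the target set along $x_1$, uniformly over decompositions, reference points, templates and horizons. For componentwise decompositions the bound is exact: a scalar plant approaches it with an explicit decomposition. Without additive disturbances, the best ratio is asymptotic to $(8/\alpha)e^{2/\alpha-2}$ as $\alpha\to0$, against $16/\alpha^2$ for quadratic decompositions. We then consider disturbance-free linear parameter-varying plants with symmetric constraints and a symmetric parameter polytope with $2m$ vertices. With direction-dependent decompositions, a robustness margin of order $\Lambda\log(2+m/\Lambda)$ is sufficient, and in the worst case necessary, to contract the state constraint set by a factor $2^\Lambda\ge2$.
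\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A tube model predictive control (MPC) scheme certifies that every state in a feasible set is steered to a target set despite uncertainty~\cite{Langson}. The designer wants the first set large and the second small. For linear plants with polytopic uncertainty, configuration-constrained tube MPC (CC-TMPC) propagates the tube through exact vertex conditions~\cite{CCTMPC,Tracking}. In the absence of additive disturbances, these conditions are invariant under scaling, so a contractive polytope can be shrunk all the way to the origin.

For nonlinear plants, convex propagation conditions can be obtained by writing the dynamics as a difference of convex (DC) functions and linearizing one of the two terms~\cite{Fiacchini,DoffSotta}. Badalamenti, Borja-Conde, Fele, Alamo and Limon~\cite{Source} combine this idea with CC-TMPC. They decompose the dynamics jointly in state, input and parameter, fix the resulting bounds offline, and optimize the tube online in one convex program. Their example splits products into differences of squares. They note that other reference points or direction-dependent decompositions may be tighter, and leave the selection open.

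The choice of a DC decomposition has been studied in optimization, mainly within quadratic or polynomial families~\cite{Bomze,AhmadiHall}. For certain cutting-plane estimates, quadratic decompositions are as good as all smooth ones~\cite{Pirani}. The closest work to ours is by Kalton, Konyagin and Vesel\'y~\cite{KKV}. They show that a continuous quadratic form on a Banach space is a difference of continuous convex functions exactly when its operator satisfies a martingale transform inequality, and deduce that some forms on $\ell_1$ are not. We borrow this connection. Tube MPC raises a further question, which is nontrivial already for a product of two scalars: one decomposition must be accurate on large and on small tube sections at once.

This paper answers that question for multiplicative uncertainty. When one state is multiplied by an uncertain gain in its own update, Theorem~\ref{thm:one} bounds the width of the feasible set in terms of the width of the target. The bound holds for every design, and it is the exact limit for the componentwise bounds of~\cite{Source}. In particular, a point target forces a feasible set of zero width, even for plants that linear CC-TMPC handles without loss. Although configuration constraints allow arbitrarily accurate approximation of convex sets~\cite{Universal}, no template removes this obstruction. For small uncertainty, the optimal decomposition is exponentially better than every quadratic one. Theorem~\ref{thm:many} treats disturbance-free linear parameter-varying (LPV) plants with symmetric constraint and parameter sets. It determines, up to universal constants, the worst-case robustness margin that direction-dependent bounds require.

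The proofs use partial conjugation to turn DC decompositions into the diagonally concave functions of Burkholder's method~\cite{Burkholder81,Burkholder84,Osekowski}. The exponential behavior reflects the exponential tails of transforms of bounded martingales, which are classical in that theory.

Section~\ref{sec:problem} recalls the controller, and Section~\ref{sec:dual} develops the dual formulation. Section~\ref{sec:limits} proves the main results. Section~\ref{sec:example} evaluates them on an example, and Section~\ref{sec:conclusions} concludes. Two martingale estimates are proved in the Appendix.

\textit{Notation}: We write $t_+=\max\{t,0\}$, and $e_1$ for the first standard basis vector. The unit ball of $\|\cdot\|_1$ in $\R^m$ is $\mathbb B^m$. For a nonempty bounded set $X$, its half-width along the first coordinate is
\[
\rho(X)\coloneqq\tfrac12\Big(\sup_{x\in X}x_1-\inf_{x\in X}x_1\Big).
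\]
A statement containing $\pm$ is meant for both signs.

\section{Problem Formulation}
\label{sec:problem}

We first describe the family of controllers under study. We then isolate the one consequence of their constraints on which the impossibility results rest.

\subsection{Fixed DC Bounds}

Consider the plant
\begin{equation}
\label{eq:sys}
x^+=f(x,u,\theta)+w,\qquad \theta\in\Theta,\quad w\in\mathbb W,
\end{equation}
with constraints $x\in\mathbb X$ and $u\in\mathbb U$. All four sets are compact and convex and contain the origin, and $\Theta$ is a polytope. Let $\mathcal Z=\mathbb X\times\mathbb U\times\Theta$, and let $F$ be a template matrix with rows $F_l$.

\begin{defn}[Fixed DC bound]
\label{def:bound}
A map $\widetilde f_F$ is a \emph{direction-dependent bound} if each component has the form
\[
\widetilde f_{F,l}=g_l-h_l^L,\qquad F_lf=g_l-h_l,
\]
where $g_l,h_l$ are finite and convex on $\mathcal Z$, and $h_l^L\le h_l$ is affine. It is a \emph{componentwise bound} if
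\[
\widetilde f_{F,l}=\max\{F_lv\mid g^L-h\le v\le g-h^L\},
\]
where $f=g-h$, the components of $g,h$ are finite and convex on $\mathcal Z$, and $g^L\le g$ and $h^L\le h$ are affine.
\end{defn}

The controller of~\cite{Source} uses componentwise bounds. These are a special case of the direction-dependent bounds suggested in~\cite[Sec.~2.1]{Source}. Allowing arbitrary affine minorants covers every choice of reference points. All our constructions linearize at the origin.

\subsection{Configuration-Constrained Tube MPC}

Tube sections are polytopes $X(y)=\{x\mid Fx\le y\}$. The offset $y$ is restricted to a polyhedral cone $\mathcal E$ on which
\begin{equation}
\label{eq:vertices}
X(y)=\operatorname{conv}\{W_1y,\ldots,W_{\mathsf v}y\}
\end{equation}
for fixed matrices $W_j$. Let $d_l=\max_{w\in\mathbb W}F_lw$, and let $\bfu=(u_1,\ldots,u_{\mathsf v})$ collect the vertex inputs. The convex set $\widetilde{\mathbb S}$ consists of the triples $(y,\bfu,y^+)$ such that $y\in\mathcal E$ and
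\[
W_jy\in\mathbb X,\quad u_j\in\mathbb U,\quad
\widetilde f_F(W_jy,u_j,\theta)+d\le y^+
\]
for all $j$ and all vertices $\theta$ of $\Theta$.

Fix a target $(y^\circ,\bfu^\circ,y^\circ)\in\widetilde{\mathbb S}$, a horizon $N\ge1$ and a factor $\gamma\in[0,1)$. At state $x$, the controller optimizes subject to
\begin{equation}
\label{eq:mpc}
\begin{aligned}
&Fx\le y_0,\\
&(y_k,\bfu_k,y_{k+1})\in\widetilde{\mathbb S},\qquad 0\le k<N,\\
&(y_N,\bfu_N,\gamma y_N+(1-\gamma)y^\circ)\in\widetilde{\mathbb S}.
\end{aligned}
\end{equation}
The feasible set $\mathbb X_N$ consists of the states for which~\eqref{eq:mpc} has a solution. It is convex and contains the target set $X(y^\circ)$. By a \emph{design} we mean a choice of template, cone, vertex matrices, fixed DC bound, target, $N$ and $\gamma$. The cost function plays no role below.

\subsection{Enclosure of One State}

\begin{lem}
\label{lem:enclosure}
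For every design there are functions $\underline f\le f_1\le\overline f$ on $\mathcal Z$, with gap $G\coloneqq\overline f-\underline f$, such that:
\begin{enumerate}[label=(\roman*)]
\item $G\pm f_1$ is convex;
\item if $X=X(y^\circ)$ or $X=\mathbb X_N$, then each $x\in X$ has an input $u\in\mathbb U$ such that, for all $\theta,\theta'\in\Theta$,
\begin{equation}
\label{eq:gap}
\overline f(x,u,\theta)-\underline f(x,u,\theta')\le2\rho(X)-2\rho(\mathbb W);
\end{equation}
\item for componentwise bounds, $\overline f+\underline f-f_1$ is affine.
\end{enumerate}
\end{lem}

\begin{pf}
We claim that each $x\in X$ admits $u\in\mathbb U$ and $y^+\in\mathcal E$ with
\begin{equation}
\label{eq:selfmap}
X(y^+)\subseteq X,\quad
\widetilde f_F(x,u,\theta)+d\le y^+\quad\forall\theta\in\Theta.
\end{equation}
For the target, take $y^+=y^\circ$. For $\mathbb X_N$, take $y^+=y_1$ from a solution of~\eqref{eq:mpc}. In both cases, interpolating the vertex inputs gives the inequality, by convexity of $\widetilde f_F$. To see that $X(y_1)\subseteq\mathbb X_N$, drop $(y_0,\bfu_0)$ and append $\gamma(y_N,\bfu_N)+(1-\gamma)(y^\circ,\bfu^\circ)$. As in~\cite{Source}, convexity of $\widetilde{\mathbb S}$ makes this sequence feasible for every state in $X(y_1)$.

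For componentwise bounds, set $\overline f=g_1-h_1^L$ and $\underline f=g_1^L-h_1$. Then (i) and (iii) are immediate. By~\eqref{eq:selfmap}, the box $[g^L-h,\,g-h^L]$ plus $\mathbb W$ lies in $X$ for every $\theta$, which gives (ii).

For direction-dependent bounds, let $\sigma_\pm(y)$ be the maximum of $\pm x_1$ over $X(y)$. It is convex on $\mathcal E$ by~\eqref{eq:vertices}. Choose $\hat y$ in the relative interior of $\mathcal E$. Linear programming duality gives $\lambda_\pm\ge0$ with $F^\top\lambda_\pm=\pm e_1$ and $\lambda_\pm^\top\hat y=\sigma_\pm(\hat y)$. The convex function $\sigma_\pm(y)-\lambda_\pm^\top y$ is nonpositive on $\mathcal E$ and vanishes at $\hat y$, so it vanishes on all of $\mathcal E$.

Set $\overline f=\lambda_+^\top\widetilde f_F$ and $\underline f=-\lambda_-^\top\widetilde f_F$. The functions $\overline f$ and $-\underline f$ are convex, while $\overline f-f_1$ and $f_1-\underline f$ are convex and nonnegative. This gives (i). Multiplying~\eqref{eq:selfmap} by $\lambda_\pm^\top$ and using $(\lambda_++\lambda_-)^\top d\ge2\rho(\mathbb W)$ gives (ii).
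\end{pf}

\section{Dual Reformulation of DC Bounds}
\label{sec:dual}

By Lemma~\ref{lem:enclosure}, the gap must remain convex when $f_1$ is added or subtracted. For a bilinear term, this requirement has a simple dual form.

\begin{defn}[Diagonal concavity]
Let $\Theta\subseteq\R^m$ be convex. A function $H:\Theta\times\R^m\to\R$ is \emph{diagonally concave} if $\theta\mapsto H(\theta,s\pm\theta)$ is concave for every $s$.
\end{defn}

\begin{lem}
\label{lem:dual}
Let $\Theta\subseteq\R^m$ be convex.
\begin{enumerate}[label=(\roman*)]
\item Let $\xi:\mathcal V\to\R^m$ be bounded and affine on a nonempty convex set $\mathcal V$. If $\Gamma\ge0$ is finite and $\Gamma(v,\theta)\pm\theta^\top\xi(v)$ is convex on $\mathcal V\times\Theta$, then
\[
H(\theta,s)=\sup_{v\in\mathcal V}\{s^\top\xi(v)-\Gamma(v,\theta)\}
\]
is diagonally concave, and $H(\theta,0)\le0$.
\item If $H$ is diagonally concave and
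\[
\Gamma(\xi,\theta)=\sup_{s\in\R^m}\{s^\top\xi-H(\theta,s)\}
\]
is finite, then $\Gamma(\xi,\theta)\pm\theta^\top\xi$ is convex.
\end{enumerate}
\end{lem}

\begin{pf}
In (i), $H$ is finite, and $H(\theta,0)\le0$ because $\Gamma\ge0$. The function $-H(\theta,s\pm\theta)$ is the infimum over $v$ of the jointly convex function $\Gamma\mp\theta^\top\xi-s^\top\xi$, so it is convex in $\theta$. In (ii), a change of variable gives
\[
\Gamma(\xi,\theta)\pm\theta^\top\xi=\sup_s\{s^\top\xi-H(\theta,s\mp\theta)\},
\]
which is a supremum of convex functions.
\end{pf}

\subsection{A Planar Extremal Problem}

For $\kappa,\kappa_0\ge1$, define
\begin{equation}
\label{eq:delta}
\delta\coloneqq\kappa_0-\sqrt{\kappa_0^2-1}\in(0,1],\qquad q\coloneqq\kappa-\delta,
\end{equation}
so that $2\kappa_0=\delta+1/\delta$, and let
\begin{equation}
\label{eq:D}
\mathcal D(\kappa,\kappa_0)\coloneqq
\begin{cases}
1+2q/\delta,&q\le1,\\
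1+2e^{q-1}/\delta,&q\ge1.
\end{cases}
\end{equation}
The next lemma is the core of the paper. Its proof uses the four-point configuration familiar from separate convexity~\cite{AumannHart,Tartar}, together with a splitting and a form of special function that go back to Burkholder~\cite{Burkholder84}.

\begin{lem}
\label{lem:planar}
Let $\kappa\ge1$, $D\ge1$ and $\kappa_0\in\R$. There is a diagonally concave $H$ on $[-1,1]\times\R$, even in each variable, with
\begin{equation}
\label{eq:planar}
\begin{aligned}
H(0,0)&\le\kappa_0,\\
H(1,s)&\ge|s|+(D-1)(|s|-\kappa)_+\quad\forall s,
\end{aligned}
\end{equation}
if and only if $\kappa_0\ge1$ and $D\le\mathcal D(\kappa,\kappa_0)$.
\end{lem}

\begin{pf}
\emph{Necessity.} Concavity and symmetry give $\kappa_0\ge H(0,0)\ge H(1,1)\ge1$. Increasing $\kappa_0$ preserves~\eqref{eq:planar}, and $\mathcal D$ is continuous. We may therefore assume $\delta<1$, and hence $q>0$. The function
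\begin{equation}
\label{eq:H0}
H_0(\theta,s)\coloneqq\kappa_0+\frac{s^2-\theta^2}{2\delta}
\end{equation}
is affine along both diagonal directions, and
\begin{equation}
\label{eq:H0boundary}
H_0(1,s)=|s|+\frac{(|s|-\delta)^2}{2\delta}.
\end{equation}
Thus $Z\coloneqq H-H_0$ is diagonally concave and even in each variable, with $Z(0,0)\le0$ and $Z(1,\delta)\ge0$.

Suppose first that $q<1$ and, for contradiction, that $D>1+2q/\delta$. Then
\[
Z(1,\kappa+q)\ge q\,(D-1-2q/\delta)>0.
\]
Let $P=(1-\kappa,q)$ and $Q=(q,1-\kappa)$. Both lie in the strip, since $0\le\kappa-1<q<1$. The point $P$ is interior to the diagonal segment from $-Q$ to $(1,\kappa+q)$. The point $Q$ is interior to the diagonal segment from $P$ to $(1,-\delta)$. Hence
\[
Z(P)>\mu Z(Q),\qquad Z(Q)\ge\nu Z(P)
\]
for some $\mu,\nu\in(0,1)$, and so $Z(P)>0$ and $Z(Q)>0$. The origin is the center of the rectangle with vertices $\pm P,\pm Q$, whose sides are diagonal. Therefore $Z(0,0)\ge\frac12(Z(P)+Z(Q))>0$, a contradiction.

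Now let $q\ge1$. The origin is the midpoint of $\pm M$, where $M=\frac{1+\delta}2(-1,1)$ lies on the diagonal segment from $(-1,\delta)$ to $(0,1+\delta)$. Hence
\[
0\ge Z(M)\ge\tfrac{1+\delta}2Z(-1,\delta)+\tfrac{1-\delta}2Z(0,1+\delta),
\]
so $Z(0,1+\delta)\le0$. For $Y(\theta,s)\coloneqq H(\theta,s)-s$, this reads
\begin{equation}
\label{eq:start}
Y(0,1+\delta)\le1/\delta.
\end{equation}
The function $Y$ is diagonally concave, and it is nonnegative for $\theta=\pm1$. Let $\varepsilon\in[0,1)$. Concavity on the segment from $(-1,t-1)$ to $(\varepsilon,t+\varepsilon)$, and then on the segment from $(0,t+2\varepsilon)$ to $(1,t+2\varepsilon-1)$, gives
\[
Y(0,t)\ge\frac{Y(\varepsilon,t+\varepsilon)}{1+\varepsilon}
\ge\frac{1-\varepsilon}{1+\varepsilon}\,Y(0,t+2\varepsilon).
\]
Iterate this $n$ times with $2n\varepsilon=q-1$, and let $n\to\infty$. We obtain $Y(0,1+\delta)\ge e^{1-q}Y(0,\kappa)$. Finally,
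\[
Y(0,\kappa)\ge\tfrac12Y(1,\kappa+1)+\tfrac12Y(-1,\kappa-1)\ge\tfrac12(D-1).
\]
With~\eqref{eq:start}, this yields $D\le1+2e^{q-1}/\delta$.

\emph{Sufficiency.} By~\eqref{eq:H0boundary} and the inequality $t^2\ge4q(t-q)$, the function $H_0$ satisfies~\eqref{eq:planar} with $D=1+2q/\delta$, for every $q\ge0$. For $q\le1$ we therefore take $H^\star\coloneqq H_0$.

For $q>1$, put $C=e^{q-1}$ and
\[
V(t)=
\begin{cases}
\kappa_0+t^2/(2\delta),&0\le t\le1+\delta,\\
t+e^{t-1-\delta}/\delta,&1+\delta\le t\le\kappa,\\
t+\frac{C}{2\delta}\big(1+(t-\kappa+1)^2\big),&t\ge\kappa.
\end{cases}
\]
This function is twice continuously differentiable, and $V''$ is nondecreasing. Define
\begin{equation}
\label{eq:Hstar}
H^\star(\theta,s)\coloneqq V(t)-|\theta|V'(t),\qquad t=|\theta|+|s|.
\end{equation}
It coincides with $H_0$ for $t\le1+\delta$, in particular near $s=0$, and $\partial_\theta H^\star=-\theta V''(t)$. Hence it is continuously differentiable. In the quadrant $\theta,s>0$, it is affine along $(1,-1)$. Along $(1,1)$, its second derivative is $-4\theta V'''(t)\le0$ away from the two breakpoints. By symmetry, $H^\star$ is diagonally concave.

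We have $H^\star(0,0)=\kappa_0$. The difference $H^\star(1,s)-|s|$ is nonnegative for $|s|\le\delta$, and it is zero for $\delta\le|s|\le\kappa-1$. For $|s|\ge\kappa-1$, it equals
\[
\frac C{2\delta}(|s|-\kappa+1)^2\ge\frac{2C}\delta(|s|-\kappa)_+ .
\]
Thus~\eqref{eq:planar} holds with $D=1+2C/\delta$.
\end{pf}

\section{Limits of Nonlinear CC-TMPC}
\label{sec:limits}

We now return to the controller. One uncertain gain leads to an exact result, and many parameters to a result that is sharp in order.

\subsection{One Uncertain Gain}

Assume that $\Theta=[-1,1]$ and
\begin{equation}
\label{eq:gain}
f_1(x,u,\theta)=\phi(x,u)+\alpha\theta x_1,\qquad0<\alpha<1.
\end{equation}
The function $\phi$, the other components of $f$ and the dimensions are arbitrary. Write
\[
r=\rho(X(y^\circ)),\qquad R=\rho(\mathbb X_N),\qquad\omega=\rho(\mathbb W).
\]
Set $\kappa=2/\alpha-1$ for componentwise bounds, and $\kappa=2/\alpha$ for direction-dependent bounds. For $r>0$, let
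\begin{equation}
\label{eq:kappa0}
\kappa_0\coloneqq\kappa-\frac{2\omega}{\alpha r}.
\end{equation}

\begin{thm}
\label{thm:one}
Let~\eqref{eq:gain} hold.
\begin{enumerate}[label=(\roman*)]
\item For every design, either $r=R=0$, or $r>0$, $\kappa_0\ge1$ and
\begin{equation}
\label{eq:main}
R\le r\,\mathcal D(\kappa,\kappa_0).
\end{equation}
\item Consider the scalar plant
\begin{equation}
\label{eq:scalar}
x^+=(a+\alpha\theta)x+u+w,\qquad|w|\le\omega.
\end{equation}
Let $\kappa=2/\alpha-1$, let $r>0$ satisfy $\kappa_0\ge1$, and let $\gamma\in[\alpha,1)$. Put $R_\gamma=r\,\mathcal D(2\gamma/\alpha-1,\kappa_0)$. Suppose that $\mathbb X$ and $\mathbb U$ are symmetric intervals containing $R_\gamma$ and $aR_\gamma$, respectively. Then, for every $N\ge1$, there is a componentwise design with target $[-r,r]$ and $[-R_\gamma,R_\gamma]\subseteq\mathbb X_N$.
\end{enumerate}
Letting $\gamma\to1$ shows that~\eqref{eq:main} cannot be improved for componentwise bounds.
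\end{thm}

\begin{pf}
$(i)$ With $G$ from Lemma~\ref{lem:enclosure}, define
\begin{equation}
\label{eq:Gamma}
\Gamma(x,u,\theta)\coloneqq\frac{G(x,u,\theta)+G(x,u,-\theta)}{2\alpha}\ge0.
\end{equation}
The function $2\alpha(\Gamma\pm\theta x_1)$ is the sum of $(G\pm f_1)(x,u,\theta)$ and $(G\mp f_1)(x,u,-\theta)$, because $\phi$ cancels. It is therefore convex.

Let $X$ be the target or the feasible set, and let $\varrho=\rho(X)$. Take $x',x''\in X$ with $x_1'-x_1''=2\varrho'\ge0$, and let $u',u''$ be their inputs from Lemma~\ref{lem:enclosure}(ii). Denote by $\bar\Gamma$ the average of $\Gamma(x',u',1)$ and $\Gamma(x'',u'',1)$. Taking $\theta'=\theta$ in~\eqref{eq:gap} gives
\begin{equation}
\label{eq:avg1}
\bar\Gamma\le2(\varrho-\omega)/\alpha.
\end{equation}
For componentwise bounds, let $\ell$ be the coefficient of $\theta$ in the affine function $\overline f+\underline f-f_1$. Then
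\[
\overline f(x,u,\theta)-\underline f(x,u,-\theta)=\alpha\Gamma(x,u,\theta)+\theta(\alpha x_1+\ell).
\]
Apply~\eqref{eq:gap} at each of the two points, with the sign $\theta=\pm1$ that maximizes the last term. Since $|\alpha x_1'+\ell|+|\alpha x_1''+\ell|\ge2\alpha\varrho'$, we obtain
\begin{equation}
\label{eq:avg2}
\bar\Gamma\le2(\varrho-\omega)/\alpha-\varrho'.
\end{equation}

Apply Lemma~\ref{lem:dual}(i) with $v=(x,u)$ and $\xi=x_1$. Average the resulting function over the four sign changes of $(\theta,s)$, and call the average $H$. It is diagonally concave and even in each variable. Moreover, $H(0,0)\le0$ and $H(1,s)\ge|s|\varrho'-\bar\Gamma$. Letting $\varrho'\to\varrho$ and using~\eqref{eq:avg1} or~\eqref{eq:avg2} yields
\begin{equation}
\label{eq:boundary}
H(1,s)\ge(|s|-\kappa)\varrho+2\omega/\alpha,\qquad\varrho\in\{r,R\}.
\end{equation}
If $r>0$, then $\kappa_0+H/r$ satisfies~\eqref{eq:planar} with $D=R/r$, and Lemma~\ref{lem:planar} gives the claim.

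If $r=0$, then $0\ge H(0,0)\ge H(1,1)\ge2\omega/\alpha$, so $\omega=0$. Being affine in $\varrho$, inequality~\eqref{eq:boundary} holds for all $\varrho\in[0,R]$. Thus $R\le r'\mathcal D(\kappa,\kappa)$ for every $r'\in(0,R]$, which forces $R=0$.

$(ii)$ Let $H^\star$ be the function constructed in Lemma~\ref{lem:planar}, with $\kappa_\gamma=2\gamma/\alpha-1\ge1$ in place of $\kappa$. Set
\begin{equation}
\label{eq:Gstar}
\Gamma^\star(\xi,\theta)\coloneqq\kappa_0+\sup_s\{s\xi-H^\star(\theta,s)\}.
\end{equation}
This is finite, since $H^\star$ grows quadratically in $s$. It is even in each variable, and it vanishes at the origin because $\min_sH^\star(0,s)=\kappa_0$. By~\eqref{eq:planar},
\begin{equation}
\label{eq:Gbound}
\Gamma^\star(\xi,\pm1)\le\kappa_0+\kappa_\gamma(|\xi|-1),\quad1\le|\xi|\le R_\gamma/r.
\end{equation}
Choose
\begin{equation}
\label{eq:decomp}
\begin{aligned}
g&=ax+u+\tfrac\alpha2\big(r\Gamma^\star(x/r,\theta)+\theta x\big),\\
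h&=\tfrac\alpha2\big(r\Gamma^\star(x/r,\theta)-\theta x\big).
\end{aligned}
\end{equation}
Both bracketed functions are convex by Lemma~\ref{lem:dual}(ii). They are invariant under $(x,\theta)\mapsto(-x,-\theta)$ and vanish at the origin, so they are nonnegative. Hence $g^L=ax+u$ and $h^L=0$ are affine minorants at the origin.

Let $|x|=\varrho\in[r,R_\gamma]$, $u=-ax$ and $\theta=\pm1$. By~\eqref{eq:Gbound}, both $g-h^L$ and $h-g^L$ are at most
\[
\tfrac\alpha2\big(r\kappa_0+\kappa_\gamma(\varrho-r)+\varrho\big)=r-\omega+\gamma(\varrho-r).
\]
Take $F=(1,-1)^\top$. The case $\varrho=r$ certifies the target. The symmetric intervals with half-widths $r+\gamma^k(R_\gamma-r)$ then satisfy~\eqref{eq:mpc} for every $|x|\le R_\gamma$.
\end{pf}

For componentwise bounds, $\kappa_0\ge1$ means $r\ge\omega/(1-\alpha)$. This is the condition for $[-r,r]$ to be robust control invariant for~\eqref{eq:scalar} with a sufficiently large input range. Part (ii) thus covers every possible positive target width. Quadratic decompositions are optimal only on the first branch of~\eqref{eq:D}, as we show next.

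\begin{prop}
\label{prop:quad}
Let~\eqref{eq:gain} hold. Every componentwise design with $r>0$ and quadratic $g_1,h_1$ satisfies
\[
R/r\le1+2q/\delta.
\]
For~\eqref{eq:scalar} with sufficiently large $\mathbb X$ and $\mathbb U$, quadratic decompositions approach this value as $\gamma\to1$.
\end{prop}

\begin{pf}
The function~\eqref{eq:Gamma} is quadratic and even in $\theta$, so $\Gamma=\Gamma_0(x,u)+c\theta^2$ with $\Gamma_0\ge0$. Parameterize the segment from $(x'',u'')$ to $(x',u')$ by $t\in[-1,1]$, and let $c_0$ be the coefficient of $t^2$ in $\Gamma_0$. For $\varrho'>0$, convexity of $\Gamma+\theta x_1$ gives $c>0$ and $4cc_0\ge\varrho'^2$. Since $\bar\Gamma\ge c+c_0$, inequality~\eqref{eq:avg2} implies
\[
c+\frac{\varrho^2}{4c}\le\kappa\varrho-\frac{2\omega}\alpha,\qquad\varrho\in\{r,R\}.
\]
Put $\eta=r/(2c)$ and $D=R/r$. The case $\varrho=r$ gives $\eta\ge\delta$, and the case $\varrho=R$ gives
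\[
\frac1{2\eta}+\frac{\eta D^2}2\le\kappa_0+\kappa(D-1).
\]
If $D>1/\delta$, the left side increases for $\eta\ge\delta$. Replacing $\eta$ by $\delta$ then gives $D\le2\kappa/\delta-1=1+2q/\delta$. If $D\le1/\delta$, the same bound holds because $2\kappa-\delta\ge1$. For the last assertion, use $H_0$ in place of $H^\star$ in~\eqref{eq:Gstar}.
\end{pf}

When $f$ is affine in $\theta$, one can leave the class of Definition~\ref{def:bound} and treat each vertex model separately, as linear CC-TMPC does. This remedy does not apply to a product of two states, where the obstruction persists.

\begin{cor}
\label{cor:state}
Let $0<\alpha<1$, and consider the parameter-free plant
\[
x_1^+=u+\alpha x_1x_2,\qquad x_2^+=w,\qquad|w|\le1.
\]
Let $I(X)=\{x_1\mid\{x_1\}\times[-1,1]\subseteq X\}$. For every componentwise design, the length of $I(\mathbb X_N)$ is at most $\mathcal D(2/\alpha,2/\alpha)$ times the length of $I(X(y^\circ))$.
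\end{cor}

\begin{pf}
Let $X$ be either set. By~\eqref{eq:selfmap}, each $x\in X$ has an input for which $[\underline f,\overline f]\times[-1,1]\subseteq X$. Thus $I(X)$ is a nonempty interval, of half-length $\varrho$ say, and $G(x,u)\le2\varrho$. Regard $x_2$ as $\theta$. Apply Lemma~\ref{lem:dual}(i) to $\Gamma=G/\alpha$, with $\mathcal V=I(\mathbb X)\times\mathbb U$ and $\xi=x_1$. Averaging over sign changes gives~\eqref{eq:boundary} with $\kappa=2/\alpha$ and $\omega=0$, and the argument ends as before.
\end{pf}

\subsection{Many Uncertain Parameters}

Now let $\mathbb W=\{0\}$ and consider the LPV plant
\begin{equation}
\label{eq:lpv}
f(x,u,\theta)=Ax+Bu+\Delta(\theta)v,\qquad v=(x,u),
\end{equation}
where $\Delta$ is linear and $\Theta=\operatorname{conv}\{\pm\theta^1,\ldots,\pm\theta^m\}$. The sets $\mathbb X$ and $\mathbb U$ are symmetric about the origin. We measure conservatism by how much more uncertainty the plant must tolerate than the controller is asked to certify.

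\begin{defn}[Margin]
The plant has \emph{margin} $K>0$ if, for some template, $\mathbb X=X(\bar y)$ with $\bar y\in\mathcal E$ and $\bar y>0$, and there are $\bar u_j\in\mathbb U$ such that
\[
f(W_j\bar y,\bar u_j,\theta)\in\tfrac12\mathbb X\qquad\forall j,\quad\forall\theta\in K\Theta.
\]
\end{defn}

With exact vertex conditions, margin $1$ suffices to steer all of $\mathbb X$ to the origin. With fixed DC bounds, the required margin is governed by the following processes.

A \emph{zigzag martingale} is a finite martingale $(\vartheta_n,s_n)$ on a finite probability space, with values in $\mathbb B^m\times\R^m$ and a deterministic starting point, such that
\[
s_n-s_{n-1}=\epsilon_n(\vartheta_n-\vartheta_{n-1})
\]
for predictable signs $\epsilon_n\in\{-1,1\}$. We denote its last value by $(\vartheta_*,s_*)$. For diagonally concave $H$, Jensen's inequality at each step gives
\begin{equation}
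\label{eq:jensen}
\mathbb E H(\vartheta_*,s_*)\le H(\vartheta_0,s_0).
\end{equation}

\begin{lem}
\label{lem:zigzag}
Let $\Lambda\ge1$ and $L=\log_2(2+m/\Lambda)$.
\begin{enumerate}[label=(\roman*)]
\item Some zigzag martingale starting at $(0,0)$ satisfies $\|s_*\|_1\ge\Lambda L/24$ with probability at least $2^{-\Lambda}$.
\item Every zigzag martingale with $s_0=0$ satisfies
\[
\mathbb E\,2^{(\|s_*\|_1-\Lambda)/(108L)}\le5.
\]
\end{enumerate}
\end{lem}

The proof is given in Appendix~\ref{app:zigzag}.

\begin{thm}
\label{thm:many}
Let $m\ge1$, $\Lambda\ge1$, $D=2^\Lambda$ and $L=\log_2(2+m/\Lambda)$.
\begin{enumerate}[label=(\roman*)]
\item If the plant~\eqref{eq:lpv} has margin $K\ge540\,\Lambda L$, then for every $N\ge1$ there is a direction-dependent design with $\mathbb X_N=\mathbb X$ and $X(y^\circ)=D^{-1}\mathbb X$.
\item Let $0<K\le\Lambda L/384$. The plant
\begin{equation}
\label{eq:hard}
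x^+=u+\frac{\theta^\top x}{2K}\,e_1,
\end{equation}
with $\mathbb X=\mathbb U=[-1,1]^m$ and $\Theta=\mathbb B^m$, has margin $K$. No design for it achieves both $\mathbb X_N=\mathbb X$ and $X(y^\circ)\subseteq D^{-1}\mathbb X$.
\end{enumerate}
\end{thm}

\begin{pf}
$(i)$ Put $b=108L$, $t_0=(b+1)\Lambda$ and
\[
\Phi(t)\coloneqq b\,2^{(t-t_0)/b}=\frac bD\,2^{(t-\Lambda)/b}\ge(t-t_0)_+.
\]
Let $H(\vartheta,s)$ be the supremum of $\mathbb E\Phi(\|s_*\|_1)$ over all zigzag martingales starting at $(\vartheta,s)$. Lemma~\ref{lem:zigzag}(ii) and the triangle inequality give
\[
\Phi(\|s\|_1)\le H(\vartheta,s)\le2^{\|s\|_1/b}\,5b/D.
\]
The function $H$ is diagonally concave. Indeed, from a point of a diagonal segment one may jump to its endpoints and continue with nearly optimal martingales. Also, $H(-\vartheta,-s)=H(\vartheta,s)$.

Let $\Gamma_1(\xi,\vartheta)=\sup_s\{s^\top\xi-H(\vartheta,s)\}$, which is finite because $\Phi$ grows exponentially. We have $\Gamma_1(0,0)\ge-5b/D$, and $\Gamma_1(\xi,\vartheta)\le t_0\|\xi\|_\infty$ for $\|\xi\|_\infty\le1$. Set $\Gamma=\Gamma_1-\Gamma_1(0,0)$. Since $K\ge\max\{t_0,5b\}$,
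\begin{equation}
\label{eq:Gmany}
\Gamma(\xi,\vartheta)\le K(\|\xi\|_\infty+1/D),\qquad\|\xi\|_\infty\le1.
\end{equation}
By Lemma~\ref{lem:dual}(ii), the functions $\Gamma\pm\vartheta^\top\xi$ are convex. They are even and vanish at the origin, so they are nonnegative.

For each row $l$, let $\xi^l(v)\in\R^m$ have entries $F_l\Delta(\theta^k)v$, and let $c_l=\bar y_l/(2K)$. Define
\[
\Gamma^l(v,\theta)\coloneqq\inf_\vartheta\ c_l\,\Gamma(\xi^l(v)/c_l,\vartheta),
\]
where $\vartheta\in\mathbb B^m$ ranges over the solutions of $\sum_k\vartheta_k\theta^k=\theta$. All such $\vartheta$ satisfy $\vartheta^\top\xi^l(v)=F_l\Delta(\theta)v$. By partial minimization, $\Gamma^l\pm F_l\Delta(\theta)v$ is convex and nonnegative, and it vanishes at the origin. We may thus take
\[
h_l=\tfrac12\big(\Gamma^l-F_l\Delta(\theta)v\big),\quad g_l=F_lf+h_l,\quad h_l^L=0.
\]

Let $v_j=(W_j\bar y,\bar u_j)$ and $n_{lj}=F_l(AW_j\bar y+B\bar u_j)$. The margin and the symmetry of $\mathbb X$ give
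\[
|n_{lj}|+K\|\xi^l(v_j)\|_\infty\le\bar y_l/2.
\]
In particular, $\|\xi^l(v_j)\|_\infty\le c_l$. For $t\in[0,1]$, inequality~\eqref{eq:Gmany} and $K\ge1$ now yield
\begin{align*}
g_l(tv_j,\theta)&\le t\,n_{lj}+\frac{K+1}2\,t\,\|\xi^l(v_j)\|_\infty+\frac{Kc_l}{2D}\\
&\le\tfrac12(t+1/D)\,\bar y_l.
\end{align*}
Hence $(t\bar y,t\bar\bfu,\frac12(t+1/D)\bar y)\in\widetilde{\mathbb S}$. Taking $t=1/D$ certifies the target $y^\circ=\bar y/D$. With $\gamma=1/2$, the offsets $y_k=y^\circ+2^{-k}(\bar y-y^\circ)$ satisfy~\eqref{eq:mpc} for every $x\in\mathbb X$.

$(ii)$ The box template with $\bar u_j=0$ shows that the plant has margin $K$. Suppose that a design achieves both properties, and fix $x^\circ\in X(y^\circ)$. Let $\Gamma=2KG$, with $G$ from Lemma~\ref{lem:enclosure}. Then $\Gamma\pm\theta^\top(x-x^\circ)$ is convex. By~\eqref{eq:gap}, each $x\in\mathbb X$ has an input with $\Gamma\le4K$ for all $\theta$, and $x^\circ$ has one with $\Gamma\le4K/D$ for all $\theta$.

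Let $H$ be given by Lemma~\ref{lem:dual}(i) with $\xi=x-x^\circ$. Evaluate the supremum at $x^\circ$, and at a vertex $x$ of $\mathbb X$ with $s^\top x=\|s\|_1$. Since $\|x^\circ\|_\infty\le1/2$, we obtain
\[
H(\theta,s)\ge\max\big\{-4K/D,\ \tfrac12\|s\|_1-4K\big\}.
\]
The martingale of Lemma~\ref{lem:zigzag}(i) has $\|s_*\|_1\ge16K$ with some probability $\pi\ge1/D$. Therefore~\eqref{eq:jensen} gives
\[
0\ge H(0,0)\ge4K\pi-4K(1-\pi)/D>0,
\]
a contradiction.
\end{pf}

For a fixed contraction $D$, the worst-case margin thus grows like $\log m$. For a fixed number of parameters, it grows like $\log D$. When $\Lambda\le\sqrt m$, the two losses multiply.

\section{Numerical Example}
\label{sec:example}

Consider the plant~\eqref{eq:scalar} with $\omega=0$ and sufficiently large constraint sets. The feedback $u=-ax$ contracts every symmetric interval by the factor $\alpha$. Linear CC-TMPC with $\gamma\ge\alpha$ therefore certifies the target $\{0\}$ from any such interval.

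For fixed DC bounds, Table~\ref{tab:range} evaluates the closed-form expressions of Theorem~\ref{thm:one} and Proposition~\ref{prop:quad}. Here $\kappa_0=\kappa$, so $q=\sqrt{\kappa^2-1}$ and $1/\delta=\kappa+q$.

\begin{table}[h]
\centering
\caption{Supremum of $R/r$ for $\omega=0$ over componentwise bounds, with quadratic and with arbitrary decompositions. The last column is an upper bound for direction-dependent bounds.}
\label{tab:range}
\begin{tabular}{cccc}
\hline
$\alpha$ & Quadratic & Arbitrary & Dir.-dependent\\
\hline
$0.9$ & $3.71$ & $3.71$ & $\le23.6$\\
$0.5$ & $34.0$ & $73.6$ & $\le280$\\
$0.2$ & $322$ & $1.01\cdot10^5$ & $\le3.1\cdot10^5$\\
$0.1$ & $1442$ & $4.86\cdot10^9$ & $\le1.4\cdot10^{10}$\\
\hline
\end{tabular}
\end{table}

Among componentwise bounds, a scaled difference of squares is optimal exactly when $\alpha\ge2\sqrt2-2$. As $\alpha\to0$, the quadratic value is asymptotic to $16/\alpha^2$, and the optimal value to $(8/\alpha)e^{2/\alpha-2}$. Direction-dependent bounds can gain at most a further factor $e+o(1)$.

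\subsection{Computational Aspects}

The optimal decomposition~\eqref{eq:decomp} has a closed form. Let $q=\kappa_\gamma-\delta$. For $q\le1$,
\[
\Gamma^\star(\xi,\theta)=\frac{\theta^2}{2\delta}+\frac{\delta\xi^2}2.
\]
For $q>1$, the function $H^\star$ is convex in $s$, so~\eqref{eq:Gstar} is evaluated by solving $\partial_sH^\star=\xi$. Put $z=|\xi|-1$, $\zeta=1-|\theta|$ and $C=e^{q-1}$. The quadratic expression remains valid for $\delta z\le\zeta$. For $\zeta<\delta z\le C\zeta$,
\[
\Gamma^\star=\kappa_0+z\Big(\delta-|\theta|+\ln\frac{\delta z}\zeta\Big),
\]
and for $\delta z>C\zeta$,
\[
\Gamma^\star=\kappa_0+(\kappa_\gamma-1)z+\frac{\delta z^2}{2C}-\frac C{2\delta}(1-\theta^2).
\]
The decomposition therefore joins two quadratic pieces by a relative entropy term. Problem~\eqref{eq:mpc} remains convex, with the same numbers of variables and inequalities as for a quadratic decomposition.

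\section{Conclusions}
\label{sec:conclusions}

When a state is multiplied by an uncertain gain in its own update, a fixed joint DC bound limits the ratio between the widths of the feasible set and the target set. We found this limit exactly for componentwise bounds, together with a decomposition that approaches it. For disturbance-free LPV plants with symmetric constraint and parameter sets, the worst-case margin required by direction-dependent bounds is of order $\Lambda\log(2+m/\Lambda)$. Neither a longer horizon nor a richer template changes these limits.

The exact one-gain limit for direction-dependent bounds remains open. The decomposition in Theorem~\ref{thm:many}(i) is defined through a supremum over martingales, and we do not give an efficient way to evaluate it. Schemes that update their bounds online lie outside our analysis.

\appendix
\section{Estimates for Zigzag Martingales}
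\label{app:zigzag}

We prove Lemma~\ref{lem:zigzag}. Part (i) repeats, on disjoint blocks of coordinates, the classical dyadic martingale that shows that transforms are unbounded in $\ell_1$. Part (ii) applies a John--Nirenberg stopping argument to a smoothed norm. See~\cite{HNVW} for background on both devices.

\subsection{Lower Estimate}

Let $n=\lfloor\Lambda\rfloor\ge\Lambda/2$. For $\vartheta,\vartheta'\in\frac13\mathbb B^m$, a \emph{transfer} from $\vartheta$ to $\vartheta'$ is the following martingale step. With probability $1/2$, it moves to $\vartheta'$. Otherwise it moves to $2\vartheta-\vartheta'\in\mathbb B^m$, and the process stops. Each of the two constructions below uses $n$ transfers, which all succeed with probability $2^{-n}\ge2^{-\Lambda}$.

In the first construction, transfer alternately to $\frac13e_1$ and $-\frac13e_1$. Choose the signs so that each success increases the first entry of $s$. If all transfers succeed, then $\|s_*\|_1\ge n/3$.

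For the second, let $J=\lfloor\log_2(m/n)\rfloor$ and suppose $J\ge1$. Select $n$ disjoint blocks of $2^J$ coordinates, and process them in turn. For a block $I_0$, first transfer, with sign $+1$, to the vector that spreads mass $1/3$ uniformly over $I_0$. Then, for $k=1,\ldots,J$, split $I_{k-1}$ into two halves and choose one of them, $I_k$, at random. Spread the mass uniformly over $I_k$, using the sign $(-1)^k$. Each of these is a martingale step.

Consider a coordinate in $I_{k-1}\setminus I_k$. In units of $2^{-J}/3$, the nonzero increments of $\vartheta$ in that coordinate are $1$ at the transfer, $2^{i-1}$ at each step $1\le i<k$, and $-2^{k-1}$ at step $k$. In the same units, the final entry of $s$ is
\[
\Big(1+\sum_{i=1}^{k-1}(-1)^i2^{i-1}\Big)+(-1)^{k-1}2^{k-1}.
\]
The bracket is an alternating sum with nondecreasing magnitudes, so it is zero or has sign $(-1)^{k-1}$. The entry therefore has magnitude at least $2^{k-1}$. The $2^{J-k}$ coordinates of $I_{k-1}\setminus I_k$ thus contribute at least $1/6$ to $\|s_*\|_1$. If all transfers succeed, then $\|s_*\|_1\ge nJ/6$.

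Finally, $\max\{2,\lfloor\log_2t\rfloor\}\ge\frac12\log_2(2+t)$ for all $t>0$. The better of the two constructions therefore gives
\[
\|s_*\|_1\ge\frac n6\max\{2,J\}\ge\frac{\Lambda L}{24}.
\]

\subsection{Upper Estimate}

We use Burkholder's inequality~\cite{Burkholder84} in the following form. For real martingale differences $d_k$, predictable signs $\epsilon_k$ and $1<p\le2$,
\begin{equation}
\label{eq:burkholder}
\mathbb E\Big|\sum_k\epsilon_kd_k\Big|^p\le(p-1)^{-p}\,\mathbb E\Big|\sum_kd_k\Big|^p.
\end{equation}
Let $\tau=2^{-L}$ and $p=1+1/L$. Then $p\le2$, $m\tau\le\Lambda$ and $\tau^{1-p}=2$. For $z\in\R^m$, define
\[
\Psi(z)\coloneqq\sum_{i=1}^m\sqrt{\tau^2+z_i^2}\ge\|z\|_1.
\]
Each summand has first derivative at most $1$ and second derivative at most $1/\tau$ in magnitude. Since $\min\{2|t|,t^2/(2\tau)\}\le2\tau^{1-p}|t|^p$, we have
\begin{equation}
\label{eq:taylor}
|\Psi(z+z')-\Psi(z)-\nabla\Psi(z)^\top z'|\le4\|z'\|_p^p.
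\end{equation}

Let $S\le T$ be bounded stopping times, and condition on the history up to $S$. Note that $\|\vartheta_T-\vartheta_S\|_p\le\|\vartheta_T-\vartheta_S\|_1\le2$. Applying~\eqref{eq:burkholder} to each coordinate gives
\[
\mathbb E\|s_T-s_S\|_p^p\le(2L)^p\le6L.
\]
By orthogonality of martingale differences, $\nabla\Psi(s_S)^\top(s_T-s_S)$ has the same second moment as $\nabla\Psi(s_S)^\top(\vartheta_T-\vartheta_S)$. The latter variable is at most $2$ in magnitude. Hence~\eqref{eq:taylor} yields, still conditionally,
\begin{equation}
\label{eq:bmo}
\mathbb E|\Psi(s_T)-\Psi(s_S)|\le2+24L\le26L.
\end{equation}

Let $T_0=0$. For $n\ge1$, let $T_n$ be the first time at which $\Psi\ge\Lambda+54Ln$, with $T_n=\infty$ if there is none. We have $\Psi(0)\le\Lambda$, and each step changes $\Psi$ by at most $2$. To reach $T_{n+1}$ from $T_n$, the value of $\Psi$ must therefore rise by at least $52L$. Apply~\eqref{eq:bmo} to these times, truncated at the last step. By Markov's inequality, such a rise has conditional probability at most $1/2$. Thus $\mathbb P(T_n<\infty)\le2^{-n}$, and
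\[
\mathbb E\,2^{(\|s_*\|_1-\Lambda)/(108L)}\le\sum_{n\ge0}2^{(n+1)/2}\,2^{-n}<5.
\]

\end{document}
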